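# Near-Optimal Annealing Between Any Two Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency of annealed importance sampling (AIS) depends on the length of its path of intermediate distributions, but shortest paths are known only in special models. We construct nearly shortest paths between any two log-concave distributions on $\mathbb R^n$, competing against every sequence of log-concave intermediate distributions. The construction extends moment averaging from the sufficient statistics of an exponential family to all convex functions. If the optimal length is $D$, this path has length $O(D\sqrt{\log n}+\log n)$, and the factor $\sqrt{\log n}$ is sharp. Smoothing its endpoints lowers the length to $O(D\log\log n+\log n)$. We also give a formula for the optimal cost, accurate to a factor $\log\log n$ and an additive $\log^2 n$, which involves no optimization over paths. Neither endpoint needs to be Gaussian, smooth, or well conditioned. The main tool is a dimension-free reverse Prékopa–Leindler inequality.

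## 1. Introduction

A standard way to estimate a partition function is to deform a distribution with a known normalizer into the target, accumulating importance weights along the way (Neal, 2001). The number of intermediate distributions needed is governed by the squared Fisher length of the path. Gelman & Meng (1998) asked which path is shortest, and solved a few small examples.

Grosse et al. (2013) proposed averaging the moments of the two endpoints. For two unit-variance Gaussians at distance $d$, they showed that this reduces the length from $d$, for the usual geometric path, to $O(\log d)$, which is optimal among Gaussian paths up to a constant. Their example raises a general question. Does moment averaging always come close to the best path, or can a long detour through other distributions do much better?

The question needs a class of allowed distributions. Without one, mixtures of the endpoints form a path of length at most $\pi$, but sampling from them presupposes the unknown ratio of normalizers. We allow all log-concave distributions, a nonparametric class which can be sampled in polynomial time under standard oracle assumptions (Lovász & Vempala, 2007).

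In this paper, we show that no detour through this class helps much. A path of length $D$ can always be replaced by a *single* log-concave distribution which is within KL divergence $O(D^2+\log n)$ of both endpoints (Theorem 1). From this we obtain the exact order of the approximation ratio of moment averaging (Theorems 2 and 4), a modified path with ratio $O(\log\log n)$, and a formula for the optimal cost (Theorem 3). The results concern the number of intermediate distributions under perfect transitions. We do not claim that these distributions can be computed efficiently.

## 2. Annealing Through Log-Concave Distributions

Let $\mathcal L$ be the set of log-concave probability densities on $\mathbb R^n$, and fix $p_a,p_b\in\mathcal L$. We write $N=n+2$, $h$ for differential entropy, and $C,c$ for positive universal constants which may change between lines. Define

$$H(p,q)=2\|\sqrt p-\sqrt q\|_2,\qquad B(p,q)=-2\log\int\sqrt{pq}.$$

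Since $B=-2\log(1-H^2/8)$, Jensen's inequality and Cauchy–Schwarz give

$$H^2\le 4B\le 4\,\mathrm{KL}(p\|q),\qquad \|p-q\|_1\le H,\qquad B\le H^2/3\ \text{ if } H\le1. \tag{1}$$

Suppose AIS uses $p_a=p_0,\dots,p_K=p_b$ with perfect transitions, so that the samples $x_k\sim p_k$ are independent. Its weight satisfies $w/\mathcal Z_b=\prod_k p_{k+1}(x_k)/p_k(x_k)$. We measure its error by

$$\Delta=-2\log\mathbb E\sqrt{w/\mathcal Z_b}=\sum_k B(p_k,p_{k+1}).$$

This is at most the bias $\log\mathcal Z_b-\mathbb E\log w$ studied by Grosse et al., and it remains meaningful when supports differ. It controls accuracy in both directions, since $\mathbb E(\sqrt{w/\mathcal Z_b}-1)^2\le\Delta$ and $\Pr(w\ge\mathcal Z_b/4)\le2e^{-\Delta/2}$.

Let $\ell(\gamma)$ be the length of a continuous path in the metric $H$. For smooth paths this is the Fisher length. Our benchmark is

$$D=\inf\Big\{\sum_k H(p_k,p_{k+1}):\ p_0=p_a,\ p_K=p_b,\ p_k\in\mathcal L,\ H(p_k,p_{k+1})\le1\Big\},$$

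where $K$ is arbitrary. Every path in $\mathcal L$ from $p_a$ to $p_b$ has $\ell(\gamma)\ge D$. By (1) and Cauchy–Schwarz, every log-concave sequence with $\Delta\le1/4$ has

$$K\ge D^2/(4\Delta). \tag{2}$$

Conversely, $K\ge\ell(\gamma)$ steps of equal length along $\gamma$ give

$$\Delta\le\ell(\gamma)^2/(3K). \tag{3}$$

Thus the optimal cost of annealing is bounded below in terms of $D^2$, and a path of length close to $D$ nearly attains the bound.

Earlier work has mostly analyzed particular paths or optimized within small families of them (Brekelmans et al., 2020; Syed et al., 2021; Chehab et al., 2023). For log-concave targets, cooling schemes have strong worst-case guarantees (Lovász & Vempala, 2006; Kook & Vempala, 2026), and Kalai & Vempala (2006) proved a worst-case lower bound for a restricted class of sequences. Guo et al. (2025) and Chen & Liu (2026) measure paths in the Wasserstein metric, which reflects mixing. Our guarantees hold for each pair of endpoints separately, against all log-concave sequences.

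## 3. Bounding the Cost of Every Path

Grosse et al. observed that moment averages minimize a weighted sum of KL divergences over an exponential family. We minimize the same objective over $\mathcal L$:

$$J(\beta)=\min_{r\in\mathcal L}\ (1-\beta)\,\mathrm{KL}(p_a\|r)+\beta\,\mathrm{KL}(p_b\|r),\qquad 0<\beta<1. \tag{4}$$

Our central result is that this problem, which involves one intermediate distribution, gives a lower bound on the length of every sequence.

**Theorem 1.** *For all $p_a,p_b\in\mathcal L$ and $0<\beta\le1/2$,*

$$J(\beta)\le C\left(\frac{D^2}{\log(1/\beta)}+\log\frac N\beta\right).$$

*By symmetry, the same bound holds for $J(1-\beta)$.* [Proved in the appendix.]

The main step reverses the Prékopa–Leindler inequality. Write $p_a=e^{-V}$. For a convex function $\varphi$, put

$$G(z,s)=\inf\{(1-s)V(x)+s\varphi(y):\ (1-s)x+sy=z\}. \tag{5}$$

The Prékopa–Leindler and Gibbs inequalities show that

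$$\Psi=\log\int e^{-G(z,\beta)}dz+\beta\big(\mathbb E_{p_b}\varphi-h(p_b)\big)$$

is always nonnegative. For a dense set of pairs, we construct a convex $\varphi$ with

$$\Psi\le\frac{2D^2}{\log(1/\beta)}+2D. \tag{6}$$

The dimension does not appear. By comparison, the reverse inequalities of Bobkov & Madiman (2012) lose $O(n)$ in entropy, and the bounds of Figalli et al. (2023, Section 12) on the convex hull of two overlapping bodies have constants depending on $n$.

We also need two facts about second moments. Let $M_p=\mathbb E_p[\tilde x\tilde x^T]$, where $\tilde x=(x,1)$. Following Calvo & Oller (1990), let $R(p,q)$ be the Euclidean norm of the vector of log-eigenvalues of $M_p^{-1}M_q$. Write $R=R(p_a,p_b)$.

The equal mixture of the endpoints has covariance

$$\Sigma=\tfrac12(\Sigma_a+\Sigma_b)+\tfrac14(\mu_b-\mu_a)(\mu_b-\mu_a)^T.$$

Let $\sigma_1^2,\dots,\sigma_n^2$ be the eigenvalues of $\Sigma_a^{-1}\Sigma$, let $\sigma_{n+1}^2,\dots,\sigma_{2n}^2$ be those of $\Sigma_b^{-1}\Sigma$, and put $\kappa=\max_i\sigma_i\ge1$. All these quantities, like $D$ and $J$, are unchanged by an affine change of coordinates.

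**Lemma 1.** *We have $\log\kappa\le\|\log\sigma\|_2\le CR$ and $R\le CD$.*

**Lemma 2.** *If $\beta\le N^{-64}$, then*

$$J(\beta)\le\sum_{i=1}^n\log(1+\beta^{1/4}\sigma_i)+C\beta^{1/16}(1+\log\kappa).$$

*The same holds for $J(1-\beta)$ with $\sigma_{n+1},\dots,\sigma_{2n}$.* [Both lemmas are proved in the appendix.]

## 4. Averaging Convex Moments

The minimizer $r_\beta$ of (4) is the log-concave projection of the mixture $(1-\beta)p_a+\beta p_b$. By Dümbgen et al. (2011, Theorem 2.2 and Remark 2.3), it exists and is unique, the minimum is finite, and

$$\mathbb E_{r_\beta}f\le(1-\beta)\,\mathbb E_{p_a}f+\beta\,\mathbb E_{p_b}f\quad\text{for all convex }f, \tag{7}$$

with equality for $f=-\log r_\beta$. Hence $r_\beta$ has the largest entropy among densities whose convex moments are at most the averaged ones. We call $\beta\mapsto r_\beta$, with $r_0=p_a$ and $r_1=p_b$, the *convex moments path* $\gamma_{CM}$.

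### 4.1. A Variational Bound on the Length

Throughout this section, $m$ ranges over $1,2,4,8,\dots$, and

$$F_m=m\big(J(2^{-m})+J(1-2^{-m})\big).$$

The next proof extends the cost identity of Grosse et al. (2013, Theorem 2). Its use of concavity to bound a schedule is in the spirit of Štefankovič et al. (2009).

**Lemma 3.** *The path $\gamma_{CM}$ is continuous, and $\ell(\gamma_{CM})\le3\sum_m\sqrt{F_m}$.*

*Proof.* Put $e_t=\mathrm{KL}(p_a\|r_t)$ and $j_t=\mathrm{KL}(p_b\|r_t)-e_t$. Take $0<s<t<1$. By (7) and its equality case,

$$\mathrm{KL}(r_s\|r_t)\le(e_t+sj_t)-(e_s+sj_s). \tag{8}$$

Adding the same inequality with $s$ and $t$ exchanged, and using (1), gives

$$H(r_s,r_t)^2\le2(t-s)(j_s-j_t).$$

So $j$ is nonincreasing and the path is continuous on $(0,1)$. It is continuous at $0$ because $e_t\le2J(t)\to0$ by Lemma 2, and likewise at $1$.

By Cauchy–Schwarz, the squared length over $[s,t]$ is also at most $2(t-s)(j_s-j_t)$. When $t=2s$, this is at most $2(e_t-e_s)$, because the right side of (8) is nonnegative. The interval $[2^{-2m},2^{-m}]$ consists of $m$ such pieces. Their squared lengths sum to at most $2e_{2^{-m}}\le4J(2^{-m})$, so their total length is at most $2\sqrt{mJ(2^{-m})}$. Sum over $m$, and treat $[1/2,1]$ in the same way. □

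### 4.2. Comparison with the Optimal Path

**Theorem 2.** *For all $p_a,p_b\in\mathcal L$,*

$$\ell(\gamma_{CM})\le C\big(D\sqrt{\log N}+\log N\big).$$

*Proof.* Let $m_0=64\log_2N$. Theorem 1 gives $F_m\le C(D^2+m^2+m\log N)$. There are $O(\log\log N)$ values $m<m_0$, so

$$\sum_{m<m_0}\sqrt{F_m}\le C(D\log\log N+\log N),\qquad \sum_{m<m_0}F_m\le C(D^2\log\log N+\log^2N). \tag{9}$$

Now let $m\ge m_0$ and $x_i=\log_2\sigma_i$. In Lemma 2 with $\beta=2^{-m}$, the $i$th term is at most $2^{-m/8}$ if $x_i\le m/8$, and at most $2x_i$ otherwise. Therefore

$$F_m\le2T_m+Cm2^{-m/16}(1+\log\kappa),\qquad T_m=m\sum_{i:\,x_i>m/8}x_i. \tag{10}$$

The square roots of the second terms sum to at most $C\sqrt{1+\log\kappa}/N$.

For the first terms, we have $\sum_mT_m\le16\|x\|_2^2$ and $T_m\le m\sqrt{2n}\,\|x\|_2$. The second bound shows that the values $m\le\|x\|_2/\sqrt N$ contribute at most $C\|x\|_2$ to $\sum_m\sqrt{T_m}$. Since $T_m=0$ for $m\ge8\|x\|_2$, only $O(\log N)$ other values contribute. By Cauchy–Schwarz, they add at most $C\|x\|_2\sqrt{\log N}$. Lemma 1 bounds $\|x\|_2$ and $\log\kappa$ by $CD$, and Lemma 3 finishes the proof. □

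### 4.3. Smoothing the Endpoints

The factor $\sqrt{\log N}$ arises only near the endpoints, from directions in which their scales are very different. We can handle those directions by adding Gaussian noise.

Let $\tau=N^{-4}$, and let $p_a'$ and $p_b'$ be the convolutions of $p_a$ and $p_b$ with $\mathcal N(0,\tau^2\Sigma)$. Choose coordinates in which $p_a$ is isotropic (mean zero and identity covariance) and $\Sigma$ is diagonal. The *smoothed path* $\gamma_S$ has four stages:

1. Convolve $p_a$ with $\mathcal N(0,s^2I)$, as $s$ goes from $0$ to $\tau$.
2. Convolve $p_a$ with $\mathcal N(0,\tau^2\Sigma^s)$, as $s$ goes from $0$ to $1$.
3. Follow the convex moments path from $p_a'$ to $p_b'$.
4. Run the first two stages backwards for $p_b$, in its own isotropic coordinates.

Convolution preserves log-concavity, so this path lies in $\mathcal L$.

**Theorem 3.** *For all $p_a,p_b\in\mathcal L$,*

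$$\ell(\gamma_S)\le C(D\log\log N+\log N).$$

*Moreover, the quantity*

$$\Gamma=R^2+\int_0^1\frac{J(\beta)}{\beta(1-\beta)}\,d\beta$$

*satisfies*

$$\Gamma\le C(D^2\log\log N+\log^2N),\qquad D^2\le C(\Gamma\log\log N+1).$$

*Proof.* The first stage has length at most $C$, as shown in the appendix. Convolution contracts $H$, so the second stage is no longer than the path of the noise, which has length at most $\sqrt2\|\log\sigma\|_2\le CR$. The same bounds apply to the fourth stage.

Use primes for the quantities of the smoothed pair. Convolving $r_\beta$ with the same noise and applying the data processing inequality gives $J'\le J$. Also $\Sigma'=(1+\tau^2)\Sigma$, so $\kappa'\le2N^4\le N^8$. Hence $T_m'=0$ for all $m\ge m_0$. Lemma 3 and (10) now give

$$D\le\ell(\gamma_S)\le C(1+R)+3\sum_{m<m_0}\sqrt{F_m}. \tag{11}$$

The first claim follows from (9).

By (4), $J$ is concave and nonnegative, and $J(\beta)/(1-\beta)$ is nondecreasing. Therefore $J(1/2)\le2J(1/4)$, and

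$$\tfrac12J(2^{-2m})\le J(2^{-v})\le2J(2^{-m})\quad\text{for } v\in[m,2m].$$

Substituting $\beta=2^{-v}$, and arguing symmetrically on $[1/2,1]$, shows that the integral in $\Gamma$ is within constant factors of $\sum_mF_m$. The upper bound on $\Gamma$ follows from (9), (10) and Lemma 1. The upper bound on $D^2$ follows from (11) and Cauchy–Schwarz. □

Combining Theorem 3 with (2) and (3) gives a statement about AIS itself. If *any* log-concave sequence reaches error $\Delta\le1/4$ in $K$ steps, then $\gamma_S$ reaches that error in at most

$$C\big(K(\log\log N)^2+\Delta^{-1}\log^2N\big)$$

steps.

## 5. Annealing Between Gaussians with Many Scales

The factor in Theorem 2 cannot be improved, so the smoothing in Theorem 3 is needed. When coordinates must be stretched by very different amounts, moment averaging starts them at different times. A shorter path stretches them all together.

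**Theorem 4.** *For every $n\ge2$, there are Gaussian pairs with arbitrarily large $D$ and $\ell(\gamma_{CM})\ge cD\sqrt{\log n}$.*

*Proof.* Take $p_a=\mathcal N(0,I)$ and $p_b=\mathcal N(0,\mathrm{diag}(s_i^2))$, where $s_i=e^{L/\sqrt i}$. Interpolating the log-variances linearly gives $D\le CL\sqrt{\log n}$. Lemma 1 shows that $D\to\infty$ as $L\to\infty$.

By uniqueness, $r_\beta$ is invariant under sign changes of the coordinates. So it is centered and has diagonal covariance $\mathrm{diag}(v_i^2)$. Put $b_i=1-\beta+\beta s_i$. The first and second moments of a log-concave variable are comparable, so (7) with $f=|x_i|$ gives $v_i\le Cb_i$.

Next let $X\sim p_a$, $Y=\mathrm{diag}(s_i)X$ and $Z=(1-\beta)X+\beta Y$. The equality case of (7) and convexity give

$$h(r_\beta)\ge\mathbb E[-\log r_\beta(Z)]\ge h(Z).$$

Gaussians maximize entropy for a given covariance, so $\prod_iv_i\ge\prod_ib_i$. It follows that $|\log(v_i/b_i)|\le Cn$ for every $i$.

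At $\beta_k=e^{-L/\sqrt k}$, for large $L$, we therefore have

$$\log v_i=L\,(i^{-1/2}-k^{-1/2})_++O(n).$$

Between $\beta_k$ and $\beta_{k+1}$, each of the first $k$ log-variances changes by at least $cLk^{-3/2}-O(n)$. Applying Lemma 1 to each of these segments gives

$$\ell(\gamma_{CM})\ge c\sum_{k=1}^{n-1}R(r_{\beta_k},r_{\beta_{k+1}})\ge cL\log n-O(n^3).$$

Take $L$ large. □

## 6. Conclusion

We showed that the variational problem behind moment averaging bounds the cost of every log-concave annealing scheme from below. Its minimizers form a nearly optimal path, and its values, together with the second moments, determine the optimal cost to within a factor $\log\log n$ and an additive $\log^2n$. We do not know whether the $\log\log n$ factors or the additive terms can be removed. It also remains open to find efficiently computable paths with the same guarantees.

## Appendix

### Standard facts

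**Isotropic densities.** Let $p=e^{-V}\in\mathcal L$ be isotropic. Then $V\ge-CN^2$ everywhere and $V\le CN^2$ on the ball $|x|\le1/9$. In one dimension, $p\le1$ (Lovász & Vempala, 2007, Section 5). In particular, $|h(p)|\le CN^2$.

For $0<\eta\le1/2$, put $p^\eta(x)=(1-\eta)^np((1-\eta)x)$. If $|y|\le1/9$, convexity gives $V((1-\eta)x+\eta y)\le V(x)+CN^2\eta$. Hence

$$p^\eta(x-v)\ge e^{-CN^2\eta}p(x)\qquad\text{for }|v|\le\eta/9. \tag{12}$$

Comparing both $p$ and its translate with $p^\eta$, where $\eta=9|v|$, gives

$$\|p(\cdot+v)-p\|_1\le CN^2|v|. \tag{13}$$

For $|v|>1/18$ this bound is trivial.

**Eigenvalues.** For positive definite matrices, let $\lambda(A,A')$ be the decreasing vector of log-eigenvalues of $A^{-1}A'$. The singular value inequalities for products (Bhatia, 1997, Chapter III) show that $\lambda(A_0,A_K)$ is majorized by $\sum_k\lambda(A_k,A_{k+1})$. Thus for every convex $g$,

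$$\sum_ig\big(\lambda_i(A_0,A_K)\big)\le\sum_ig\Big(\sum_k\lambda_i(A_k,A_{k+1})\Big). \tag{14}$$

In particular, $R$ satisfies the triangle inequality.

**Quadratic forms.** If $X$ is isotropic and log-concave and $Q$ is symmetric, then $\mathrm{Var}(X^TQX)\le8\|Q\|_F^2$ (Letwin, 2026, Theorem 1.2). With another constant, this also follows from Bizeul et al. (2026, Theorem 1.1). By an affine change of coordinates, every $p\in\mathcal L$ satisfies

$$\mathrm{Var}_p(\tilde x^TQ\tilde x)\le C\|M_p^{1/2}QM_p^{1/2}\|_F^2. \tag{15}$$

This enters only through Lemma 1, and is not needed for (6).

### Proof of Lemma 1 from Section 3

Let $p,q\in\mathcal L$ with $H=H(p,q)\le1$. Let $f$ be affine with $\mathbb E_qf^2=1$. Then $q(|f|\le1/32)\le1/4$. This follows from the one-dimensional density bound if $f$ has standard deviation at least $1/4$, and from Chebyshev's inequality otherwise. By (1), $p(|f|>1/32)\ge1/4$, so $\mathbb E_pf^2\ge c$. By symmetry, $cM_p\preceq M_q\preceq CM_p$.

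Choose coordinates with $M_p=I$, and let $f=\tilde x^TQ\tilde x$ with $\|Q\|_F=1$. By (15), $f$ has variance at most $C$ under both densities. Let $\delta$ be the difference of its two means, and $\bar f$ their average. Cauchy–Schwarz gives

$$|\delta|=\Big|\int(f-\bar f)(q-p)\Big|\le\frac H2\big(\|f-\bar f\|_{L^2(p)}+\|f-\bar f\|_{L^2(q)}\big)\le\frac H2(C+|\delta|).$$

So $|\delta|\le CH$. Maximizing over $Q$ gives $\|M_q-I\|_F\le CH$. The eigenvalues of $M_q$ lie in $[c,C]$, so $R(p,q)\le CH$. Summing along a sequence proves $R\le CD$.

For the other claim, take $M_{p_a}=I$ and let $M=(I+M_{p_b})/2$. Its log-eigenvalues have norm at most $R$. The matrix $\Sigma^{-1}$ is the leading $n\times n$ block of $M^{-1}$, so interlacing gives $\sum_{i\le n}\log^2\sigma_i\le CR^2$. The remaining $\sigma_i$ are handled by symmetry. □

### Proof of Theorem 1 from Section 3

Fix $\beta\le1/2$ and put $u=\log(1/\beta)$. We may assume that:

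- $p_a=e^{-V}$, where $V$ is $C^2$ and Lipschitz on $\mathbb R^n$, with $\nabla^2V\succ0$;
- $p_b=e^{-V_b}$ on a convex body $S$ and vanishes elsewhere, with $V_b$ Lipschitz on $S$.

Indeed, every pair is an $L^1$ limit of such pairs. For $p_a$, take the infimal convolution of $V$ with a large multiple of $|x|$, mollify, add a small multiple of $\sqrt{1+|x|^2}$, and normalize. For $p_b$, condition on a large convex body in the interior of its support.

A convergent sequence in $\mathcal L$ has a common exponentially decaying envelope (Cule & Samworth, 2010), so its entropies and moments converge. The maximal expected log-density over $\mathcal L$ is continuous in the $1$-Wasserstein distance (Dümbgen et al., 2011, Theorem 2.15), so $J(\beta)$ converges. Finally, $D$ changes by at most the sum of the two approximation errors in $H$.

We will use the function

$$g(x)=\max_{q\ge0}\big[\log(\beta e^x+(1-\beta)q)-(1-\beta)(q-1)\big]-\beta x. \tag{16}$$

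The maximum is attained at $(1-\beta)q=(1-\beta e^x)_+$. This gives $g(0)=0$ and $g'(x)=\min(\beta e^x,1)-\beta$. So $g$ is convex and $|g'(x)|\le\min(1,|x|/u)$. Therefore

$$g(x'+x'')\le\frac{(x')^2}{2u}+|x''|. \tag{17}$$

#### Step 1: Transport from a common source

We transport an arbitrary density $\nu$ to every distribution in the sequence, and show that the Jacobians move slowly. Common-source maps appear in Alesker et al. (1999) and Ambrosio et al. (2008). Inequality (19) below is of the type proved by Cordero-Erausquin (2002), and Klartag & Kolesnikov (2015) studied the log-eigenvalues of such Jacobians.

For $p\in\mathcal L$, let $\nabla U_p$ be the Brenier map from $\nu$ to $p$, and let $A_p=\nabla^2U_p$ in the sense of Alexandrov. We use two facts from McCann (1997). First, $\nu=p(\nabla U_p)\det A_p$ holds $\nu$-almost everywhere. Second, $\int f(\nabla U)\det\nabla^2U\le\int f$ for all convex $U$ and all $f\ge0$. The first gives

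$$\mathbb E_\nu\log\det(A_p^{-1}A_q)=h(q)-h(p). \tag{18}$$

Write $p=e^{-V_p}$. We claim that every convex $U$ which is finite $\nu$-almost everywhere satisfies

$$\mathbb E_\nu\,\mathrm{tr}(A_p^{-1}\nabla^2U-I)\le\mathbb E_\nu V_p(\nabla U)-h(p). \tag{19}$$

Assume the right side is finite. Apply the second fact with $f=p$ to the function $(1-s)U_p+sU$. The first fact and the convexity of $V_p$ give

$$1\ge\mathbb E_\nu\Big[e^{-s(V_p(\nabla U)-V_p(\nabla U_p))}\det\big((1-s)I+sA_p^{-1}\nabla^2U\big)\Big].$$

Take logarithms using Jensen's inequality, divide by $s$, and let $s\downarrow0$. Fatou's lemma applies because the determinant is at least $(1-s)^n$. This proves (19).

Taking $U=U_q$ and using (18), we obtain, with $\lambda=\lambda(A_p,A_q)$,

$$\mathrm{KL}(q\|p)\ge\mathbb E_\nu\sum_i(e^{\lambda_i}-1-\lambda_i)\ge\tfrac13\,\mathbb E_\nu\sum_i\min(\lambda_i^2,|\lambda_i|). \tag{20}$$

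Now consider a sequence in the definition of $D$, with step lengths $H_k\le1$. Between $p_k$ and $p_{k+1}$, insert the log-concave density $q_k\propto\sqrt{p_kp_{k+1}}$. By (1),

$$\mathrm{KL}(q_k\|p_k)+\mathrm{KL}(q_k\|p_{k+1})=B(p_k,p_{k+1})\le H_k^2/3.$$

For each of the two half-steps, split the log-eigenvalue vector as $\lambda'+\lambda''$, where $\lambda'$ keeps the entries of absolute value at most $1$. By (20),

$$(\mathbb E_\nu\|\lambda'\|_2^2)^{1/2}\le H_k,\qquad \mathbb E_\nu\|\lambda''\|_1\le H_k^2\le H_k.$$

Sum these vectors over all half-steps and apply the triangle inequality in each norm. Then use (14) and (17), and take the infimum over sequences. For **every** density $\nu$, this gives

$$\mathbb E_\nu\sum_ig\big(\lambda_i(A_{p_a},A_{p_b})\big)\le\frac{2D^2}u+2D. \tag{21}$$

#### Step 2: Constructing a convex potential

Define

$$k(z,y)=(1-\beta)\,V\Big(\frac{z-\beta y}{1-\beta}\Big).$$

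We construct a convex Lipschitz function $\varphi$ on $S$, extended by $+\infty$ outside $S$, with the following property. The function

$$W(z)=G(z,\beta)=\min_{y\in S}\,[k(z,y)+\beta\varphi(y)]$$

satisfies $\int e^{-W}=1$, and there is a coupling of $Z\sim e^{-W}$ and $Y\sim p_b$ with

$$W(Z)=k(Z,Y)+\beta\varphi(Y)\quad\text{almost surely.} \tag{22}$$

The difficulty is to make $\varphi$ convex. We borrow from Fathi et al. (2020) the idea of propagating convexity through an entropic approximation.

For $0<\varepsilon<1$ and $\varphi\in C(S)$, define

$$W^\varphi(z)=-\varepsilon\log\int_Se^{-(k(z,y)+\beta\varphi(y))/\varepsilon}\,dy,$$

$$\beta\,(\mathcal T\varphi)(y)=\varepsilon V_b(y)+\varepsilon\log\int e^{((1-\varepsilon)W^\varphi(z)-k(z,y))/\varepsilon}\,dz.$$

Since $V$ is Lipschitz and $S$ is bounded, $W^\varphi(z)-k(z,y)$ is bounded on $\mathbb R^n\times S$. The last integrand is therefore at most a multiple of $e^{-k(z,y)}$, which is integrable because $V$ grows at least linearly. The operator $\mathcal T$ is a contraction of $C(S)$ with factor $1-\varepsilon$.

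It also preserves convexity. If $\varphi$ is convex, then so is $W^\varphi$, by Prékopa's theorem. After the substitution $z=(1-\beta)x+\beta y$, the exponent in the last integral becomes

$$\big[(1-\varepsilon)W^\varphi((1-\beta)x+\beta y)-(1-\beta)V(x)\big]/\varepsilon.$$

This is convex in $y$, so $\mathcal T\varphi$ is convex by Hölder's inequality. Thus $\mathcal T$ has a convex fixed point $\varphi_\varepsilon$.

Write $W_\varepsilon=W^{\varphi_\varepsilon}$. The two defining equations say that

$$\pi_\varepsilon(z,y)=\exp\Big(-W_\varepsilon(z)-\frac{k(z,y)+\beta\varphi_\varepsilon(y)-W_\varepsilon(z)}\varepsilon\Big)$$

has marginals $e^{-W_\varepsilon}$ and $p_b$. In particular, $\int e^{-W_\varepsilon}=1$.

Now let $\varepsilon\to0$. The formula for $\mathcal T$ shows that the $\varphi_\varepsilon$ have a common Lipschitz constant. Restricting the integral over $S$ to a copy of $S$ shrunk by the factor $\varepsilon$ about a minimizer gives

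$$W_\varepsilon(z)=\min_{y\in S}[k(z,y)+\beta\varphi_\varepsilon(y)]+o(1),$$

uniformly in $z$. The normalization of $W_\varepsilon$ then forces the $\varphi_\varepsilon$ to be uniformly bounded.

Along a subsequence, $\varphi_\varepsilon\to\varphi$ and $W_\varepsilon\to W$ uniformly, and $\pi_\varepsilon$ converges weakly to a coupling of $e^{-W}$ and $p_b$. On the open set $\{k+\beta\varphi-W>\delta\}$, we eventually have $\pi_\varepsilon\le e^{-W_\varepsilon}e^{-\delta/(2\varepsilon)}$. The limit therefore gives this set no mass, for every $\delta>0$. This proves (22).

#### Step 3: The reverse inequality

Let $U=V^*$ be the Legendre transform of $V$. It is $C^2$ on the open convex set $\Omega=\nabla V(\mathbb R^n)$, where $\nabla U=(\nabla V)^{-1}$.

Put $X=(Z-\beta Y)/(1-\beta)$. Almost surely, $Y$ is an interior point of $S$ at which $\varphi$ is differentiable. The first-order condition in (22) gives $\nabla V(X)=\nabla\varphi(Y)$. Thus $Z=T(Y)$, where

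$$T(y)=(1-\beta)\nabla U(\nabla\varphi(y))+\beta y.$$

This map is injective where it is defined. To see this, suppose $T(y)=T(y')$, and take the inner product of $T(y)-T(y')$ with $\nabla\varphi(y)-\nabla\varphi(y')$. The monotonicity of $\nabla\varphi$ and the strict monotonicity of $\nabla U$ force $\nabla\varphi(y)=\nabla\varphi(y')$, and then $y=y'$.

By Alexandrov's theorem, $T$ is approximately differentiable almost everywhere. The change of variables formula for such injective maps (Ambrosio et al., 2008, Lemma 5.5.3) gives $e^{-W(T)}\det\nabla T=p_b$ almost everywhere on $S$. Hence $\mathbb EW(Z)=h(p_b)+\mathbb E\log\det\nabla T(Y)$. Taking expectations in (22) now gives $\Psi=\Xi(\varphi)$, where

$$\Xi(\psi)=\mathbb E_{p_b}\log\det\big(\beta I+(1-\beta)\nabla^2U(\nabla\psi)\nabla^2\psi\big)+(1-\beta)\big(h(p_b)-\mathbb E_{p_b}V(\nabla U(\nabla\psi))\big).$$

We first bound $\Xi(\psi)$ when $\psi$ is strongly convex on $S$, $\nabla\psi\in\Omega$ almost everywhere, and the last expectation is finite. Let $\nu$ be the law of $\nabla\psi(Y)$. The inverse map $\nabla\psi^*$ is Lipschitz, so $\nu$ has a density. This inverse is the Brenier map from $\nu$ to $p_b$, so $A_{p_b}(\nabla\psi)=(\nabla^2\psi)^{-1}$ almost everywhere. Put

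$$\Lambda=A_{p_a}^{-1/2}A_{p_b}A_{p_a}^{-1/2},\qquad Q=A_{p_a}^{-1/2}(\nabla^2U)A_{p_a}^{-1/2}.$$

The determinant in $\Xi$ equals $\det(\beta\Lambda+(1-\beta)Q)/\det\Lambda$. By (18) and (19),

$$\Xi(\psi)\le\mathbb E_\nu\big[\log\det(\beta\Lambda+(1-\beta)Q)-\beta\log\det\Lambda-(1-\beta)\,\mathrm{tr}(Q-I)\big].$$

Work in an eigenbasis of $\Lambda$. By Hadamard's inequality, the first determinant is at most the product of its diagonal entries. By (16) with $q=Q_{ii}$, the integrand is then at most $\sum_ig(\log\Lambda_{ii})$. So (21) gives $\Xi(\psi)\le2D^2/u+2D$.

To pass to $\varphi$, choose $\alpha>0$ such that $V(x)-2\alpha|x|$ is bounded below, and choose $\delta>0$ with $|\delta y|\le\alpha$ on $S$. Then $\delta S\subset\Omega$. So the strongly convex functions

$$\psi_s=(1-s)\varphi+s\delta|y|^2/2,\qquad 0<s<1,$$

have gradients in $\Omega$ almost everywhere. The point $X_s=\nabla U(\nabla\psi_s(Y))$ minimizes

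$$(1-s)\big[V(x)-\nabla\varphi(Y)\cdot x\big]+s\big[V(x)-\delta Y\cdot x\big],$$

while $X$ minimizes the first bracket. Hence $V(X_s)-\delta Y\cdot X_s\le V(X)-\delta Y\cdot X$. This bounds $|X_s|$ by a multiple of $1+|X|$, uniformly in $s$.

As $s\downarrow0$, dominated convergence gives $\mathbb EV(X_s)\to\mathbb EV(X)$. The log-determinants in $\Xi(\psi_s)$ converge almost everywhere and are at least $n\log\beta$. Fatou's lemma gives $\Xi(\varphi)\le\liminf_s\Xi(\psi_s)$. This proves (6).

#### Step 4: One density covering both endpoints

The function $G$ of (5) is jointly convex on $\mathbb R^n\times[0,1]$. By Prékopa's theorem, $s\mapsto\log\int e^{-G(z,s)}dz$ is concave. It is finite on $(0,1)$ and vanishes at $\beta$, so it lies below some line $b(s-\beta)$. Put $\tilde G(z,s)=G(z,s)+b(s-\beta)$. Then

$$\int e^{-\tilde G(z,s)}dz\le1\qquad\text{for all } s\in[0,1].$$

By Gibbs' inequality, the numbers

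$$d_0=\mathbb E_{p_a}\tilde G(\cdot,0)-h(p_a),\qquad d_1=\mathbb E_{p_b}\tilde G(\cdot,1)-h(p_b)$$

are nonnegative. They satisfy $(1-\beta)d_0+\beta d_1=\Psi$, so both are at most $\Psi/\beta$.

Take coordinates in which $p_a$ is isotropic. Then $|\mu_b|\le2\kappa$, and the eigenvalues of $\Sigma_b$ lie in $[1/(2\kappa^2),2\kappa^2]$. Both entropies therefore have absolute value at most $CN^2\kappa$.

Let $z_0=\mu_b/2$ and $\rho=1/(36\kappa)$. For $s'\in[1/2-\rho,1/2]$, we can write $z_0=(1-s')x'+s'\mu_b$ with $|x'|\le1/9$. We have $\tilde G(x',0)=V(x')+d_0$, and Jensen's inequality gives $\tilde G(\mu_b,1)\le h(p_b)+d_1$. Thus

$$\tilde G(z_0,s')\le E:=CN^2\kappa+\Psi/\beta.$$

Put $\eta=\beta/(N^2\kappa)$ and

$$f(z)=\int_0^1e^{-\tilde G((1-\eta)z+\eta z_0,\,s)}\,ds.$$

This function is log-concave, and $\int f\le(1-\eta)^{-n}\le C$. For $i\in\{0,1\}$, restrict the integral to $s=(1-\eta)i+\eta s'$, with $s'$ in the interval above. Convexity gives

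$$-\log f(z)\le(1-\eta)\tilde G(z,i)+\eta E+\log\frac1{\eta\rho}.$$

Use $r=f/\int f$ in (4), with $i=0$ under $p_a$ and $i=1$ under $p_b$. We get

$$J(\beta)\le\Psi+\eta(E+CN^2\kappa)+\log\frac1{\eta\rho}+C\le2\Psi+C\log\frac{N\kappa}\beta.$$

Finally, apply (6), the bound $\log\kappa\le CD$ of Lemma 1, and the inequality $D\le D^2/u+u$. □

### Proof of Lemma 2 from Section 3

Take $p_a=e^{-V}$ isotropic and $\Sigma=\mathrm{diag}(\sigma_i^2)$. Then $\mathbb E_{p_b}|y_i|\le2\sigma_i$ and $-h(p_b)\le CN^2+n\log\kappa$.

Put $\eta=\beta^{1/8}$. Let $r\in\mathcal L$ be the convolution of $p_a^\eta$ with independent Laplace distributions of scales $b_i=\sqrt\beta\,\sigma_i$. With $\alpha=\eta/(9\sqrt n)$, the $i$th noise coordinate lies in $[-\alpha,\alpha]$ with probability

$$1-e^{-\alpha/b_i}\ge\frac1{1+b_i/\alpha}\ge\frac1{1+\beta^{1/4}\sigma_i}.$$

Write $\Theta=\sum_{i\le n}\log(1+\beta^{1/4}\sigma_i)$. By (12), $-\log r\le V+\Theta+CN^2\eta$ everywhere. Therefore

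$$\mathrm{KL}(p_a\|r)\le\Theta+CN^2\eta,\qquad -\log r(0)\le\Theta+CN^2.$$

Also, $\log r$ is $1/b_i$-Lipschitz in coordinate $i$, so

$$\mathrm{KL}(p_b\|r)\le\Theta+CN^2+2n/\sqrt\beta+n\log\kappa.$$

Averaging the two divergences gives $J(\beta)\le\Theta+CN^2\beta^{1/8}(1+\log\kappa)$. The claim follows because $N^2\beta^{1/16}\le1$. □

### Length of the first smoothing stage in Section 4.3

Let $X\sim p_a$ be isotropic, let $\xi$ be an independent standard Gaussian, and put $\chi=|\xi|^2-n$. The score of the law of $X+s\xi$ with respect to $\log s$ is

$$f_s(y)=\mathbb E[\chi\mid X+s\xi=y].$$

Since $\chi$ is centered and independent of $X$, (13) shows that every function $\phi$ with $|\phi|\le1$ satisfies

$$\mathbb E[\chi\,\phi(X+s\xi)]=\mathbb E\big[\chi\,(\phi(X+s\xi)-\phi(X))\big]\le CN^2s\,\mathbb E[|\chi||\xi|]\le CN^3s.$$

Thus $\mathbb E|f_s|\le CN^3s$. Also $\mathbb Ef_s^4\le\mathbb E\chi^4\le CN^2$. Hölder's inequality gives

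$$\mathbb Ef_s^2\le(\mathbb E|f_s|)^{2/3}(\mathbb Ef_s^4)^{1/3}\le C(N^4s)^{2/3}.$$

The stage is continuous at $s=0$ by (13), and its length is

$$\int_0^\tau(\mathbb Ef_s^2)^{1/2}\,\frac{ds}s\le C(N^4\tau)^{1/3}=C.\qquad\square$$
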